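\documentclass[preprint,1p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newcommand{\OO}{\mathrm{O}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Single-machine scheduling with an external resource: strong NP-hardness for total tardiness and faster pseudo-polynomial algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns a single machine on which some jobs need a resource that is rented for one contiguous period. Briskorn, Davari and Matuschke introduced four ways of trading the length of this period against a scheduling cost. They gave pseudo-polynomial algorithms for several costs and asked whether total tardiness admits one too. We prove that all four total tardiness problems are strongly NP-hard. We also improve their algorithms, for $n$ jobs with positive integer processing times of total $P$ and integer weights of total $W$. For the weighted number of tardy jobs, we solve all four problems in $\OO(n^2P^2\min\{P,W\})$ time, where the earlier bounds range from $\OO(nP^4)$ to $\OO(nP^5)$. Any $n^{\OO(1)}P^{3-\varepsilon}$ algorithm would solve Subset Sum with $m$ numbers and target $T$ in $m^{\OO(1)}T^{1-\varepsilon/3}$ time. For maximum lateness, we solve the two budgeted problems in time near-linear in $P$ and find the Pareto front in $\OO(nP)$ instead of $\OO(nP^2)$ time. For total weighted completion time, we speed up the two budgeted problems when all jobs are short.
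\end{abstract}
\end{frontmatter}

\section{Introduction}

A firm that needs a crane or a specialist for only a few of its orders will often hire one. The bill runs from arrival to departure, so the firm would like to process these orders close together. Their due dates and priorities, however, may call for spreading them over the schedule.

We study the model of this conflict due to \citet{BDM}. Jobs are sequenced on one machine, and an external resource is paid for from the start of the first job that needs it until the end of the last one. The model comes in four variants:
\begin{itemize}
\item minimize the scheduling cost under a bound on the renting period;
\item minimize the renting period under a bound on the scheduling cost;
\item determine the Pareto front of the two criteria;
\item minimize a weighted sum of the two criteria.
\end{itemize}
\citet{BDM} solve all variants in pseudo-polynomial time for total (weighted) completion time, maximum lateness and the weighted number of tardy jobs. They prove these problems NP-hard, apart from the last variant for (weighted) completion time, which is polynomial. Total tardiness is left open there. We know of no later improvement of their bounds and of no answer to their question.

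We first recall what is known without the resource. Minimizing total tardiness is NP-hard \citep{DL} and solvable in pseudo-polynomial time \citep{Lawler}. It becomes strongly NP-hard with arbitrary release dates \citep{LRB} or arbitrary deadlines \citep{CY}. These results do not settle our case, since a renting period imposes just one time window. For other objectives the distinction matters: the weighted number of tardy jobs and total weighted completion time admit pseudo-polynomial algorithms for any constant number of distinct deadlines \citep{HHS}. We show that total tardiness becomes strongly NP-hard as soon as some job is required to end at one prescribed time, and that the resource can enforce this requirement.

Our algorithms build on the dynamic program of \citet{LM} and on the block structures found by \citet{BDM}. For maximum lateness we call the near-linear algorithm of \citet{FW} for $1||\sum p_jU_j$. For weighted completion time we prune states by exchanging job sets of equal length. \citet{BHKS} use additive arguments of this kind on parallel machines.

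Our algorithm for tardy jobs is cubic in the total processing time, and we relate this exponent to \textsc{Subset Sum}. The reduction borrows two ideas from \citet{BDW}: passing from numbers to vectors, and controlling groups of jobs by staggered due dates. We know of no algorithm for \textsc{Subset Sum} with $m$ numbers and target $T$ that runs in $m^{\OO(1)}T^{1-\varepsilon}$ time. \citet{ABHS} excluded one under the Strong Exponential Time Hypothesis, but a refutation of even the Exponential Time Hypothesis has since been announced \citep{ETH}. We therefore claim only the reduction, which is unconditional.

Section~\ref{sec:def} fixes the notation and lists the results. Section~\ref{sec:budget} treats the first variant and contains the main proofs. Sections~\ref{sec:other} and~\ref{sec:comb} cover the other variants, and Section~\ref{sec:end} concludes.

\section{Problem definition}\label{sec:def}

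Each job $j\in J=\{1,\dots,n\}$ has a processing time $p_j\ge1$, a weight $w_j\ge0$ and a due date $d_j$, all integer. For $S\subseteq J$ we write $p(S)$ and $w(S)$ for the totals and $S[a,b]=\{j\in S:a\le j\le b\}$. Let $P=p(J)\ge n$, $W=w(J)\ge1$ and $p_{\max}=\max_jp_j$. The nonempty set $J^r$ of \emph{r-jobs} needs the resource, and $R=p(J^r)$. The other jobs form the set $J^o$ of \emph{o-jobs}.

A sequence is processed from time $0$ without idle time. If job $j$ ends at $C_j$, its lateness is $L_j=C_j-d_j$ and its tardiness is $T_j=L_j^+$, where $x^+=\max\{x,0\}$. It is \emph{on time} ($U_j=0$) if $C_j\le d_j$ and \emph{tardy} ($U_j=1$) otherwise. The \emph{renting period} is the shortest interval containing all r-jobs. Its length $er$ is $R$ plus the processing time of the o-jobs inside it. For a scheduling cost $\gamma$, the problems are as follows.
\begin{itemize}
\item $1|er|\gamma$: minimize $\gamma$ subject to $er\le K^r$, where $K^r\ge R$.
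\item $1|\gamma|er$: minimize $er$ subject to $\gamma\le K^\gamma$.
\item $1||(\gamma,er)$: find one sequence for each point of the Pareto front.
\item $1||\gamma+er$: minimize $\gamma+\lambda\, er$, where $\lambda\ge0$ is part of the input.
\end{itemize}

Table~\ref{tab} lists our results. Arithmetic operations are counted at unit cost. Since $n\le P$, the new bound for tardy jobs is never worse than the old ones; for unit weights it is $\OO(n^3P^2)$. The two near-linear bounds are better than the old ones once $n$ exceeds a small power of $\log P$. The bound for weighted completion time is better when $p_{\max}^2$ is small compared with $\min\{P,W\}$.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
$\gamma$ & Problem & \citet{BDM} & This paper\\ \hline
$\sum T_j$ & all four & open & strongly NP-hard\\ \hline
$\sum w_jU_j$ & $1|er|\gamma$ & $\OO(nP^4)$ & $\OO(n^2P^2\min\{P,W\})$\\
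 & $1|\gamma|er$ & $\OO(nP^4\log P)$ & $\OO(n^2P^2\min\{P,W\})$\\
 & $1||(\gamma,er)$, $1||\gamma+er$ & $\OO(nP^5)$ & $\OO(n^2P^2\min\{P,W\})$\\ \hline
$\max L_j$ & $1|er|\gamma$ & $\OO(nP)$ & $\OO(P\log^{2+o(1)}P)$\\
 & $1|\gamma|er$ & $\OO(nP)$ & $\OO(P\log^{1+o(1)}P)$\\
 & $1||(\gamma,er)$, $1||\gamma+er$ & $\OO(nP^2)$ & $\OO(nP)$\\ \hline
$\sum w_jC_j$ & $1|er|\gamma$, $1|\gamma|er$ & $\OO(nP\min\{P,W\})$ & $\OO(nP\min\{P,W,p_{\max}^2\})$\\ \hline
\end{tabular}
\caption{Earlier and new results}\label{tab}
\end{table}

Both of our reductions turn a yes/no question into a job set and numbers $K^\gamma$, $K^r$ and $\lambda\ge0$ with two properties.
\begin{itemize}
\item[(R1)] If the answer is yes, some sequence has $\gamma\le K^\gamma$ and $er\le K^r$.
\item[(R2)] If some sequence has $\gamma+\lambda\,er\le K^\gamma+\lambda K^r$, the answer is yes.
\end{itemize}
The conclusion of (R1) implies the premise of (R2), so both are equivalent to the answer being yes.

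\begin{observation}\label{obs}
If (R1) and (R2) hold, solving any one of the four problems answers the question.
\end{observation}

\section{Complexity results for $1|er|\gamma$}\label{sec:budget}

\subsection{Total tardiness}

We first prove hardness of a problem without the resource (Lemma~\ref{lem:split}) and then simulate its constraint with r-jobs (Theorem~\ref{thm:T}).

\medskip\noindent
\textsc{Split Tardiness}: Given jobs of total processing time $P_0$ and integers $s,\Gamma\ge0$ with $0\le d_j\le s\le P_0$ for all $j$, is there a sequence of total tardiness at most $\Gamma$ that has an initial segment of length exactly $s$?
\medskip

The prescribed length lets us impose a few linear equations on the initial segment, through the low-order digits of the processing times. We choose them so that they fix the linear part of the total tardiness. What remains is a sum of non-negative terms of two kinds, one from the due dates in the initial segment and one from the lengths of the jobs after it. All terms vanish only if the segment encodes a numerical matching.

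\begin{lemma}\label{lem:split}
\textsc{Split Tardiness} is strongly NP-hard.
\end{lemma}

\begin{proof}
We reduce from the following strongly NP-complete problem \citep[problem SP17]{GJ}.

\medskip\noindent
\textsc{Numerical Matching with Target Sums}: Given positive integers $a_1,\dots,a_m$, $b_1,\dots,b_m$ and $t_1,\dots,t_m$, are there permutations $\pi,\pi'$ with $a_{\pi(g)}+b_{\pi'(g)}=t_g$ for all $g$?
\medskip

We may assume $m\ge2$ and $\sum_v(a_v+b_v)=\sum_gt_g$. After adding $\max_va_v$ to every $b_v$ and every $t_g$, each $b$-value exceeds each $a$-value. Let $\mathcal A$ be the multiset of these $2m$ values. Put $\tau_g=t_1+\dots+t_g$, $\tau=\tau_m$ and $\theta=\sum_g g\,t_g$. For $1\le y\le\tau$, let $\nu_y$ count the elements of $\mathcal A$ that are at least $y$, and define
\[
N_y=(m-1)\nu_y,\qquad \varphi(x)=\sum_{y=1}^x(2N_y+1).
\]

There are $n=2m^2$ jobs $(i,v)$, with $1\le i\le2m$ and $1\le v\le m$. Job $(i,v)$ has \emph{slot} $i$. Its \emph{value} is $a_v$ for odd $i$ and $b_v$ for even $i$, so the job values form $m$ copies of $\mathcal A$. To a job $j$ of slot $i$ and value $x$ we attach a vector $\mathbf f(j)$, and we define a target $\mathbf f^*$:
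\begin{align*}
\mathbf f(j)&=\bigl(1,\ i,\ x,\ ix,\ \lceil i/2\rceil x,\ \varphi(x)\bigr),\\
\mathbf f^*&=\Bigl(2m,\ m(2m+1),\ \tau,\ 2\theta-\sum_va_v,\ \theta,\ \sum_{x\in\mathcal A}\varphi(x)\Bigr).
\end{align*}
A sequence is \emph{balanced} if the vectors of its first $2m$ jobs sum to $\mathbf f^*$. Let
\[
\Delta=(n+1)\tau-f_4^*+\sum_{y=1}^\tau\binom{N_y+1}2,\qquad L=\Delta+\tau+1 .
\]
Here $\Delta\ge0$, because $0\le f^*_4\le2m\tau$.

We begin with \emph{nominal} data. A job of slot $i$ and value $x$ has length $\hat p_j=L+x$. Its due date $\hat d_j$ is $iL$ for odd $i$ and $iL+\tau_{i/2}$ for even $i$. Put
\[
\hat T^*=L\binom{n+1}2+\Delta-\sum_j\hat d_j .
\]
This is non-negative, as $\sum_j\hat d_j\le m^2(2m+2)L\le m^2(2m^2+1)L=L\binom{n+1}2$. For a sequence, let $z_k$ be the value in position $k$, let $\hat T$ be the nominal total tardiness, and let $\hat E=\sum_j(\hat d_j-\hat C_j)^+$ be the nominal total earliness. Since $\hat T=\sum_j(\hat C_j-\hat d_j)+\hat E$,
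\begin{equation}\label{eq:T}
\hat T-\hat T^*=\sum_{k=1}^n(n+1-k)z_k+\hat E-\Delta .
\end{equation}

\begin{claim}\label{cl:yes}
If a matching exists, some balanced sequence has $\hat T=\hat T^*$.
\end{claim}
\begin{proof}
Put jobs $(2g-1,\pi(g))$ and $(2g,\pi'(g))$ in positions $2g-1$ and $2g$, and append the others by non-decreasing value. The values $z_1,\dots,z_{2m}$ form $\mathcal A$ and $z_{2g-1}+z_{2g}=t_g$, so the sequence is balanced. The job in position $2g$ ends exactly at its due date and the job in position $2g-1$ ends after its due date. The appended jobs end after $2mL+\tau$, the largest due date. Hence $\hat E=0$.

The first $2m$ positions contribute $(n+1)\tau-f_4^*$ to the sum in \eqref{eq:T}. For each $y$, the appended jobs of value at least $y$ fill the last $N_y$ positions. So the appended jobs contribute $\sum_y\binom{N_y+1}2$, and \eqref{eq:T} is zero.
\end{proof}

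\begin{claim}\label{cl:no}
If a balanced sequence has $\hat T\le\hat T^*$, a matching exists.
\end{claim}
\begin{proof}
The job in position $k\le2m$ ends by $kL+\tau$. If its slot exceeded $k$, we would have $\hat E\ge L-\tau>\Delta$, contradicting \eqref{eq:T}. The first $2m$ slots sum to $m(2m+1)$, so this job has slot exactly $k$. The third and fourth coordinates of $\mathbf f^*$ now give
\begin{equation}\label{eq:head}
\sum_{k\le2m}(n+1-k)z_k=(n+1)\tau-f_4^* .
\end{equation}

Let $\delta_y=\nu_y-|\{k\le2m:z_k\ge y\}|$. The sixth coordinate says that $\sum_y(2N_y+1)\delta_y=0$. Exactly $N_y+\delta_y$ positions $k>2m$ have $z_k\ge y$, and their coefficients $n+1-k$ are distinct positive integers. Therefore
\begin{align}
\sum_{k>2m}(n+1-k)z_k&\ge\sum_y\binom{N_y+\delta_y+1}2\notag\\
&=\sum_y\left[\binom{N_y+1}2+\frac{(2N_y+1)\delta_y+\delta_y^2}2\right]\notag\\
&=\sum_y\binom{N_y+1}2+\frac12\sum_y\delta_y^2.\label{eq:tail}
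\end{align}

With $S_g=z_1+\dots+z_{2g}$, the job in position $2g$ has earliness $(\tau_g-S_g)^+$. Substituting \eqref{eq:head} and \eqref{eq:tail} into \eqref{eq:T} yields
\[
0\ \ge\ \hat T-\hat T^*\ \ge\ \frac12\sum_y\delta_y^2+\sum_{g=1}^m(\tau_g-S_g)^+ .
\]
Thus all $\delta_y$ vanish, which means that $z_1,\dots,z_{2m}$ form $\mathcal A$. As no $a$-value equals a $b$-value, the odd positions among these carry $a_1,\dots,a_m$ in some order and the even ones carry $b_1,\dots,b_m$. Moreover $S_g\ge\tau_g$ for all $g$. The third and fifth coordinates give $\sum_gS_g=(m+1)\tau-\theta=\sum_g\tau_g$. Hence $S_g=\tau_g$, and so $z_{2g-1}+z_{2g}=t_g$, for all $g$.
\end{proof}

It remains to express balance by a single length. Let $M$ be one more than the largest entry of $\mathbf f^*$ and $\sum_j\mathbf f(j)$. Let $\eta(\mathbf f)=\sum_{c=1}^6f_cM^{c-1}$ and $Q=nM^6$. The actual instance is
\begin{align*}
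p_j&=Q\hat p_j+\eta(\mathbf f(j)),& d_j&=Q\hat d_j,\\
s&=Q(2mL+\tau)+\eta(\mathbf f^*),&\Gamma&=Q(\hat T^*+1)-1 .
\end{align*}
It satisfies $0\le d_j\le s\le Q(2m+1)L\le P_0$, and all its numbers are polynomial in $m$ and $\tau$.

If a job set $A$ has $p(A)=s$, reducing modulo $Q$ and comparing digits in base $M$ gives $\sum_{j\in A}\mathbf f(j)=\mathbf f^*$, and in particular $|A|=2m$. Conversely, this equation implies $p(A)=s$ by its first and third coordinates. So a sequence has an initial segment of length $s$ exactly if it is balanced. In every sequence $0\le C_j-Q\hat C_j<M^6$, whence $Q\hat T\le\sum_jT_j<Q(\hat T+1)$. Thus $\sum_jT_j\le\Gamma$ exactly if $\hat T\le\hat T^*$. Claims~\ref{cl:yes} and~\ref{cl:no} finish the proof.
\end{proof}

\begin{theorem}\label{thm:T}
$1|er|\sum T_j$ is strongly NP-hard.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Split Tardiness} with $N$ jobs and polynomially bounded numbers. Put
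\[
\lambda=\Gamma+1,\quad\mu=2\lambda,\quad c=\mu(N+\mu)+1,\quad\Lambda=(\lambda+1)(P_0+1).
\]
The new instance has
\begin{itemize}
\item an o-job of length $cp_j$ and due date $cd_j$ for each given job $j$,
\item $\mu$ \emph{short} r-jobs of length $1$ and due date $cs+\mu$,
\item one \emph{long} r-job of length $c\Lambda$ and due date $c(P_0+\Lambda)+\mu$, and
\item $K^\gamma=c\Gamma+N\mu$ and $K^r=c(P_0-s+\Lambda)+\mu$.
\end{itemize}
Its size and its numbers are polynomially bounded.

For (R1), take a solution, insert the short jobs at time $cs$ and append the long job. Then $er=K^r$, no r-job is tardy, and each o-job is delayed by at most $\mu$.

For (R2), let a sequence satisfy $\sum T_j+\lambda(er-K^r)\le K^\gamma$. Suppose that an o-job follows the long job. Then $\sum T_j\ge c(\Lambda-P_0)$. Also $er\ge R\ge K^r-cP_0$, so the left-hand side is at least $c(\Lambda-(\lambda+1)P_0)=c(\lambda+1)>K^\gamma$, a contradiction. Hence the sequence ends with an r-job.

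Let the renting period start at time $cs'$, so that $er-K^r=c(s-s')$. The order of the o-jobs is a sequence for the given instance with an initial segment of length $s'$. Let $T'$ be its total tardiness there. The o-jobs contribute at least $cT'$ to $\sum T_j$, and each short job contributes at least $c(s'-s)^+-\mu$. Therefore
\[
cT'+2\lambda c(s'-s)^+-\mu^2+\lambda c(s-s')\le c\Gamma+N\mu .
\]
Dividing by $c$ gives $T'+\lambda|s-s'|<\Gamma+1$. By integrality, $s'=s$ and $T'\le\Gamma$.
\end{proof}

\subsection{Weighted number of tardy jobs}

We first show what an exponent of $P$ below three would imply (Theorem~\ref{thm:lower}) and then attain the exponent three (Theorem~\ref{thm:U}).

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<3$. If $1|er|\sum w_jU_j$ can be solved in $n^{\OO(1)}P^{3-\varepsilon}$ time, then \textsc{Subset Sum} with $m$ numbers and target $T$ can be solved in $m^{\OO(1)}T^{1-\varepsilon/3}$ time.
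\end{theorem}

\begin{proof}
We must decide whether some of the positive integers $q_1,\dots,q_m\le T$ sum to $T$. Let $B=\lceil(T+1)^{1/3}\rceil$ and write $q_i=a_i+b_iB+c_iB^2$ with digits in $[0,B)$. The \emph{profile} of $I\subseteq\{1,\dots,m\}$ is $\sum_{i\in I}(1,i,a_i,b_i,c_i)$. A \emph{candidate} is a non-negative integer vector $(h,h',a,b,c)$ that is entrywise at most the profile of $\{1,\dots,m\}$ and has $a+bB+cB^2=T$. The answer is yes exactly if some candidate is a profile. We have $a,b<mB$, the residue of $a$ modulo $B$ is fixed, and $a$ fixes the residue of $b$. So there are $\OO(m^5)$ candidates, and they are easily listed.

Fix a candidate, and let $(\bar h,\bar h',\bar a,\bar b,\bar c)$ be the profile of $\{1,\dots,m\}$ minus it. We encode the question whether the candidate is a profile. With $M=2m(m+1)+1$, write
\[
\langle f_1,f_2,f_3,f_4\rangle=((f_1M+f_2)M+f_3)\cdot3mB+f_4,\qquad\Theta=\langle1,0,0,0\rangle .
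\]
Group $i$ consists of two o-jobs $x_i,y_i$ and one r-job $z_i$, of lengths
\[
p_{x_i}=\langle1,1,i,a_i\rangle,\qquad p_{y_i}=\langle1,0,i,b_i\rangle,\qquad p_{z_i}=\langle2,0,2i,c_i\rangle .
\]
Adding the lengths of distinct group jobs causes no carry between the four fields. Put
\[
s=\langle\bar h,\bar h,\bar h',\bar a\rangle,\qquad k=\langle2h,h,2h',a+b\rangle,\qquad u=\langle2\bar h,0,2\bar h',\bar c\rangle .
\]
Group $g<m$ has due date $D_g=s+(2g+1)\Theta$, and group $m$ has the larger due date $D_m=s+1+k+u$. The weights of $x_i$ and $y_i$ are three times their lengths, and the weight of $z_i$ equals its length. Let $\Omega$ be one more than the total weight of the group jobs; then $\Omega\ge D_m$. We add
\begin{itemize}
\item the \emph{opener}, an r-job of length $1$, weight $\Omega$ and due date $s+1$,
\item the \emph{blocker}, an r-job of length $\Omega$, weight $0$ and due date $0$, and
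\item the \emph{closer}, an o-job of length $\Omega$, weight $\Omega$ and due date $s+R+k+\Omega$.
\end{itemize}
Let $\lambda=1$, $K^r=R+k$ and $K^\gamma=W-2\Omega-3(s+k)-u$. We have $n=3m+3$ and $P=\OO(m^6B)$, so it suffices to verify (R1) and (R2).

For (R1), let $I$ have the candidate as its profile. Process first the jobs $x_i$ with $i\notin I$, which end at time $s$, and then the opener. Next, for $g=1,\dots,m$, process $x_g,y_g$ if $g\in I$ and $z_g$ otherwise. Finish with the remaining r-jobs, the closer and the remaining o-jobs. The jobs chosen in step $g<m$ end by $s+1+2g\Theta+(\Theta-1)=D_g$, and those of step $m$ end by $D_m$. The opener and the closer are on time, and $er=R+k$. The on-time weight is at least $2\Omega+3(s+k)+u$, as required.

For (R2), let a sequence have on-time weight $\omega$ and $er=R+k'$, where
\begin{equation}\label{eq:val}
\omega-k'\ge2\Omega+3s+2k+u .
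\end{equation}
Then the opener and the closer are on time and $k'<\Omega$. The renting period thus starts at some time $s'\le s<\Omega$. The closer fits neither before nor inside it, so it comes after it, and $s'+k'\le s+k$. Group jobs after the renting period follow the blocker and are tardy.

Split the on-time group jobs into the set $X$ before the renting period, the set $Y$ of o-jobs inside it, and the set $Z$ of r-jobs. These jobs and the opener all end by $D_m$. Together with $p(X)\le s'$ and $p(Y)\le k'$, this gives
\[
p(X)\le s,\qquad p(X\cup Y)\le s+k,\qquad p(X\cup Y\cup Z)\le s+k+u .
\]
The left-hand sides sum to $3p(X)+2p(Y)+p(Z)\ge\omega-2\Omega-k'$. By \eqref{eq:val} all three inequalities are tight, so $p(X)=s$, $p(Y)=k$ and $p(Z)=u$. By the first two fields, $X$ consists of $m-h$ jobs $x_i$ and $Y$ contains the other $h$ of them. Also, the opener occupies $[s,s+1]$.

Let $t_i$ be the sum of the first fields of the group-$i$ jobs in $Y\cup Z$. The first and third fields of $k+u$ give $\sum_it_i=2m$ and $\sum_ii\,t_i=m(m+1)$. Since the jobs of $Y\cup Z$ start at $s+1$ or later, the due dates give $t_1+\dots+t_g\le2g$ for all $g$. On the other hand,
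\[
\sum_{g=1}^m(t_1+\dots+t_g)=\sum_i(m+1-i)t_i=m(m+1)=\sum_{g=1}^m2g .
\]
Hence every $t_i$ is $2$, and $Y\cup Z$ meets group $i$ either in $\{x_i,y_i\}$ or in $\{z_i\}$. Let $I$ be the set of groups of the first kind. Then $X=\{x_i:i\notin I\}$, so the profile of $I$ begins with $(h,h',a)$. The fourth fields of $p(Y)$ and $p(Z)$ show that it ends with $(b,c)$.
\end{proof}

We turn to the algorithm. \citet{BDM} guess the start of the renting period and run a three-dimensional dynamic program for each guess. We avoid the guess by scanning the jobs backwards and recording the latest feasible start. The jobs with early due dates and the jobs after the renting period are attached afterwards.

Move all due dates into $[0,P]$, which changes no $U_j$. Number the jobs by earliest due date (EDD) and put $d_{n+1}=P$. For $S\subseteq J$ let
\[
\ell(S)=\min\bigl(\{P\}\cup\{d_j-p(S[1,j]):j\in S\}\bigr).
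\]
The jobs of $S$ can all be on time without starting before $t\le P$ exactly if $t\le\ell(S)$, and then the EDD order achieves this. If $j$ is smaller than all elements of $S$, then
\begin{equation}\label{eq:ell}
\ell(S\cup\{j\})=\min\{\ell(S),d_j\}-p_j .
\end{equation}

A \emph{plan} consists of indices $1\le h\le\kappa\le n+1$ and disjoint sets
\[
V\subseteq J^o[1,h-1],\quad X\subseteq J^o[h,\kappa-1],\quad Y\subseteq J^o[h,\kappa-1]\cup J^r[h,n],\quad Z\subseteq J^o[\kappa,n]
\]
such that $s=p(V\cup X)$ and $b=p(Y\cap J^o)$ satisfy
\begin{equation}\label{eq:plan}
\ell(V)\ge0,\qquad s\le\min\{d_h,\ell(Y)\},\qquad s+R+b\le\ell(Z).
\end{equation}
We call $b$ its \emph{load} and $w(V\cup X\cup Y\cup Z)$ its \emph{weight}.

\begin{lemma}\label{lem:plan}
A plan of load $b$ and weight $\omega$ yields a sequence with $er\le R+b$ and $\sum w_jU_j\le W-\omega$. Conversely, for every sequence there is a plan with $R+b\le er$ and $W-\omega\le\sum w_jU_j$.
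\end{lemma}

\begin{proof}
Given a plan, process $V$, $X$, $Y$, $J^r\setminus Y$, $Z$ and the remaining jobs, each block in EDD order. The jobs of $X$ end by $s\le d_h$ and are on time. So are those of $V$, $Y$ and $Z$, by \eqref{eq:plan}. All r-jobs lie in $[s,s+R+b]$.

Conversely, consider all sequences that are at least as good as the given one in both criteria. Choose one whose renting period $[s,e]$ has the smallest $e$. Suppose that an o-job $j$ processed before $e$ is tardy or has $d_j\ge e$. Move it directly behind the last r-job. It now ends at $e$, no other job is delayed, and $er$ does not grow. Neither criterion gets worse while $e$ decreases, a contradiction. So every o-job before $e$ is on time and has $d_j<e$.

Let $h$ and $\kappa$ be the least indices with $d_h\ge s$ and $d_\kappa\ge e$. Split the jobs before $s$ into $V$ (indices below $h$) and $X$ (the others). Let $Y$ and $Z$ be the on-time jobs inside and after the renting period. All o-jobs before $e$ have indices below $\kappa$. Jobs of $Y$ have $d_j>s$ and jobs of $Z$ have $d_j>e$. Hence the four sets lie in the required ranges. Finally, $e=s+R+b$, and \eqref{eq:plan} holds because $V$, $Y$ and $Z$ are on time and start no earlier than $0$, $s$ and $e$, respectively.
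\end{proof}

\begin{theorem}\label{thm:U}
Plans of maximum weight for all attainable loads can be found in $\OO(n^2P^2\min\{P,W\})$ total time. In particular, $1|er|\sum w_jU_j$ can be solved in this time.
\end{theorem}

\begin{proof}
Let $F_h(x)$ be the maximum of $w(V)$ over $V\subseteq J^o[1,h-1]$ with $p(V)=x$ and $\ell(V)\ge0$. Let $G_\kappa(z)$ be the maximum of $w(Z)$ over $Z\subseteq J^o[\kappa,n]$ with $\ell(Z)\ge z$. Empty maxima are $-\infty$. As in \citet{LM}, both tables are computed in $\OO(nP)$ time from
\begin{align*}
F_{j+1}(x)&=\max\{F_j(x),\ w_j+F_j(x-p_j)\},\\
G_j(z)&=\max\{G_{j+1}(z),\ w_j+G_{j+1}(z+p_j)\}.
\end{align*}
The second terms apply only to $j\in J^o$, and only if $p_j\le x\le d_j$ and $z+p_j\le d_j$, respectively.

Fix $\kappa$. For $1\le h\le n+1$ and $0\le c,b\le P$, consider the disjoint sets $X\subseteq J^o[h,\kappa-1]$ and $Y\subseteq J^o[h,\kappa-1]\cup J^r[h,n]$ with $p(X)=c$, $p(Y\cap J^o)=b$ and $\ell(Y)\ge0$. Let $\mathcal L_h(c,b)$ be the sorted list of the componentwise maximal pairs $(\ell(Y),w(X\cup Y))$. Its entries differ in both coordinates, so there are at most $\min\{P,W\}+1$ of them.

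We have $\mathcal L_{n+1}(0,0)=\{(P,0)\}$, and the other lists with $h=n+1$ are empty. To obtain $\mathcal L_h(c,b)$, collect
\begin{itemize}
\item the pairs of $\mathcal L_{h+1}(c,b)$;
\item if $h\in J^o$ and $h<\kappa$, the pairs $(t,\omega+w_h)$ for $(t,\omega)\in\mathcal L_{h+1}(c-p_h,b)$;
\item if $h\in J^o$ and $h<\kappa$, the pairs $(\min\{t,d_h\}-p_h,\omega+w_h)$ for $(t,\omega)\in\mathcal L_{h+1}(c,b-p_h)$;
\item if $h\in J^r$, the pairs $(\min\{t,d_h\}-p_h,\omega+w_h)$ for $(t,\omega)\in\mathcal L_{h+1}(c,b)$.
\end{itemize}
Then delete pairs that have a negative first entry or are not maximal. By \eqref{eq:ell}, these cases describe omitting job $h$, adding it to $X$, and adding it to $Y$. All the maps are monotone, so earlier deletions lose nothing and the sorted lists can be merged in linear time.

For each $h\le\kappa$, tabulate
\[
\Phi(y,u)=\max_{0\le x\le y}\{F_h(x)+G_\kappa(x+u)\}\qquad(0\le y,u\le P)
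\]
by running maxima in $\OO(P^2)$ time, and let $\Phi(y,u)=-\infty$ for $y<0$. The ranges of $V$, $X\cup Y$ and $Z$ are disjoint, so these sets interact only through \eqref{eq:plan}. The maximum weight of a plan with indices $h,\kappa$ and load $b$ is therefore
\[
\max\bigl\{\omega+\Phi(\min\{t,d_h\}-c,\ c+R+b):\ 0\le c\le P,\ (t,\omega)\in\mathcal L_h(c,b)\bigr\}.
\]
Maximal pairs suffice here because the expression is non-decreasing in $t$ and $\omega$.

Each of the $\OO(n^2)$ pairs $(h,\kappa)$ takes $\OO(P^2\min\{P,W\})$ time, and the plans are recovered by backtracking. By Lemma~\ref{lem:plan}, a heaviest plan of load at most $K^r-R$ solves $1|er|\sum w_jU_j$.
\end{proof}

\subsection{Maximum lateness}\label{sec:L}

We show that the jobs after the renting period can be chosen greedily. Choosing the jobs before it is then an instance of $1||\sum p_jU_j$ with time reversed.

Number the jobs in EDD order. Let $\alpha=\min J^r$, and let $L_0=\max_i\{p(J[1,i])-d_i\}$ be the optimum without a budget. For $\alpha<\kappa\le n+1$, put $H_\kappa=J^o[\alpha,\kappa-1]$. For $X\subseteq H_\kappa$ define
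\[
f'_\kappa(X)=\max_{\alpha\le i<\kappa}\{p(J[1,i]\cup X)-d_i\},\qquad
g'(\kappa)=\max_{\kappa\le i\le n}\{p(J[1,i]\cup J^r)-d_i\},
\]
where $g'(n+1)=-\infty$.

\begin{lemma}\label{lem:L}
\begin{enumerate}
\item For every $\kappa$ and $X\subseteq H_\kappa$, some sequence has $er\le R+p(H_\kappa\setminus X)$ and maximum lateness at most $\max\{L_0,f'_\kappa(X),g'(\kappa)\}$.
\item Let a sequence have maximum lateness at most $L$, and let $\kappa>\alpha$ be the least index with $g'(\kappa)\le L$. Then some $X\subseteq H_\kappa$ has $f'_\kappa(X)\le L$ and $R+p(H_\kappa\setminus X)\le er$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, process $J[1,\alpha-1]$, $X$, $J^r\cup(H_\kappa\setminus X)$ and $J^o[\kappa,n]$, each block in EDD order. A job $i<\kappa$ of the third block ends at $p(J[1,i]\cup X)$. A job $i$ of the fourth block ends at $p(J[1,i]\cup J^r)$. Any other job $i$ ends by $p(J[1,i])$.

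For the second part, let $X$ consist of the jobs of $H_\kappa$ before the renting period. They precede job $\alpha$, so for $i\ge\alpha$ all jobs of $J[1,i]\cup X$ end by $d_i+L$. Thus $f'_\kappa(X)\le L$. If some $j\in H_\kappa$ came after the renting period, then for every $i\ge j$ all jobs of $J[1,i]\cup J^r$ would end by $d_i+L$. This would give $g'(j)\le L$ with $\alpha<j<\kappa$, contrary to the choice of $\kappa$. So $H_\kappa\setminus X$ lies inside the renting period.
\end{proof}

\begin{theorem}\label{thm:L}
$1|er|\max L_j$ can be solved in $\OO(P\log^{2+o(1)}P)$ time.
\end{theorem}

\begin{proof}
We first minimize $er$ subject to maximum lateness at most $L$, for a given $L\ge L_0$. Choose $\kappa$ as in the second part of Lemma~\ref{lem:L}. The task is to minimize $p(H_\kappa\setminus X)$ subject to $f'_\kappa(X)\le L$. With $\xi_i=d_i+L-p(J[1,i])\ge0$, the constraint reads
\[
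p(X[i+1,n])\le\xi_i\qquad(\alpha\le i<\kappa).
\]
Let $D_j=\min_{\alpha\le i<j}\xi_i$ for $j\in H_\kappa$. The constraint implies $p(X[j,n])\le D_j$ for all $j\in X$. The converse follows by taking for $j$ the first element of $X$ after $i$, if there is one.

Since $D_j$ is non-increasing in $j$, decreasing index order is an EDD order for the due dates $D_j$. The constraint thus says that $X$ can be on time with respect to these due dates. Our task is therefore $1||\sum p_jU_j$ on the job set $H_\kappa$. \citet[Theorem~1 and Section~3.2]{FW} find an optimal schedule for that problem deterministically in $\OO(P\log^{1+o(1)}P)$ time.

Every sequence has maximum lateness between $L_0$ and $P-d_1\le L_0+P$. A binary search over $L$ completes the algorithm.
\end{proof}

\subsection{Total weighted completion time}

Here we keep the dynamic program of \citet{BDM} and show that it needs only a narrow band of its states.

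Number the jobs so that $r_j=w_j/p_j$ is non-increasing. Let $\alpha=\min J^r$, $\beta=\max J^r$ and $H=J^o[\alpha,\beta]$. By \citet[Lemma~1]{BDM}, for every budget there are $\kappa$, $X\subseteq H[\alpha,\kappa-1]$ and $Y\subseteq H[\kappa,\beta]$ such that the blocks
\[
J[1,\alpha-1],\quad X,\quad J[\alpha,\beta]\setminus(X\cup Y),\quad Y,\quad J[\beta+1,n],
\]
each in index order, form an optimal sequence. Such a sequence has $er=p(J[\alpha,\beta])-p(X)-p(Y)$.

Relative to the order $1,\dots,n$, each reversed pair $i<j$ adds $p_ip_j(r_i-r_j)$ to the cost. The total addition is $f(X)+g(Y)$, where $f$ counts the pairs with $j\in X$ and $g$ those with $i\in Y$. Writing $\rho=p(X)$ and $x_h=p(X[\alpha,h])$, and telescoping $r_i-r_j$, we get
\begin{equation}\label{eq:f}
f(X)=\sum_{h=\alpha}^{\beta-1}(r_h-r_{h+1})\bigl(p(J[\alpha,h])-x_h\bigr)(\rho-x_h).
\end{equation}

\begin{lemma}\label{lem:band}
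If there are sets $X\subseteq H[\alpha,\kappa-1]$ with $p(X)=\rho$, then some minimizer of $f$ among them satisfies $0\le\min\{\rho,p(H[\alpha,h])\}-x_h<p_{\max}^2$ for all $h$.
\end{lemma}

\begin{proof}
The first inequality always holds. Take a minimizer with the largest $\sum_hx_h$, and suppose that the second one fails at $h$. Then $h<\kappa$, and each of $X[h+1,\beta]$ and $H[\alpha,h]\setminus X$ contains $q=p_{\max}$ jobs.

List $q$ jobs of each set. Denote the prefix sums of their lengths by $A_0,\dots,A_q$ and $B_0,\dots,B_q$, named so that $A_q\le B_q$. For each $i$, the least $B_k\ge A_i$ exceeds $A_i$ by less than $q$. Two of these $q+1$ differences agree, so the two sets have nonempty subsets of equal length. Exchanging these subsets preserves $\rho$, decreases no $x_i$ and increases $x_h$. By \eqref{eq:f} it does not increase $f$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:C}
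$1|er|\sum w_jC_j$ can be solved in $\OO(nP\min\{P,W,p_{\max}^2\})$ time.
\end{theorem}

\begin{proof}
The bounds with $P$ and $W$ are Theorem~2 of \citet{BDM}. For the third bound, fix $\rho\le P$. Moving $X$ forward changes the completion time of $j\in J[\alpha,\beta]$ by $x_j-p(J[\alpha,j])$ if $j\in X$, and by $\rho-x_j$ otherwise. The weighted sum of these changes is $f(X)$. So $f(X)$ is the length of a path through the states $(j,x_j)$, each of which has at most two predecessors. The distance from $(\alpha-1,0)$ to $(\kappa-1,\rho)$ is the minimum considered in Lemma~\ref{lem:band}.

The band in that lemma does not depend on $\kappa$ and has at most $p_{\max}^2$ states for each $j$. Hence the minima for all $\kappa$ and $\rho$ take $\OO(nPp_{\max}^2)$ time. Reversing the indices and the signs of the weights turns $g$ into $f$, and the argument used only the order of the ratios, so the same holds for $g$.

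For each $\kappa$, let $\bar f(\rho)$ and $\bar g(\rho)$ be the minima over sets of length at least $\rho$. It remains to minimize $\bar f(\rho_1)+\bar g(\rho_2)$ over $\rho_1+\rho_2=(p(J[\alpha,\beta])-K^r)^+$. This takes $\OO(nP)$ time for all $\kappa$ together.
\end{proof}

\section{Complexity results for $1|\gamma|er$ and $1||(\gamma,er)$}\label{sec:other}

The proofs of Theorems~\ref{thm:T} and~\ref{thm:lower} establish (R1) and (R2). Observation~\ref{obs} therefore gives the following result.

\begin{theorem}
$1|\sum T_j|er$ and $1||(\sum T_j,er)$ are strongly NP-hard. Theorem~\ref{thm:lower} also holds for $1|\sum w_jU_j|er$ and $1||(\sum w_jU_j,er)$.
\end{theorem}

\subsection{Complexity results for $1|\gamma|er$}

\begin{theorem}
$1|\gamma|er$ can be solved in $\OO(n^2P^2\min\{P,W\})$ time for $\gamma=\sum w_jU_j$, in $\OO(P\log^{1+o(1)}P)$ time for $\gamma=\max L_j$, and in $\OO(nP\min\{P,W,p_{\max}^2\})$ time for $\gamma=\sum w_jC_j$.
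\end{theorem}

\begin{proof}
For tardy jobs, apply Theorem~\ref{thm:U} and take the least load that admits a plan of weight at least $W-K^\gamma$. For maximum lateness, the instance is infeasible if $K^\gamma<L_0$. Otherwise we use the proof of Theorem~\ref{thm:L} with the single value $L=K^\gamma$.

For weighted completion time, the bounds with $P$ and $W$ are again due to \citet{BDM}. For the third bound, we maximize $\rho_1+\rho_2$ subject to $\bar f(\rho_1)+\bar g(\rho_2)$ being at most $K^\gamma$ minus the cost of the order $1,\dots,n$. Both functions are non-decreasing, so one scan in opposite directions does this in $\OO(P)$ time for each $\kappa$.
\end{proof}

\subsection{Complexity results for $1||(\gamma,er)$}

\begin{theorem}\label{thm:pareto}
$1||(\sum w_jU_j,er)$ can be solved in $\OO(n^2P^2\min\{P,W\})$ time, and $1||(\max L_j,er)$ in $\OO(nP)$ time.
\end{theorem}

\begin{proof}
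Suppose that every point of a set is weakly dominated by a sequence, and every sequence is weakly dominated by a point of the set. Then the non-dominated points of the set form the Pareto front. For tardy jobs, the plans of Theorem~\ref{thm:U} give such a set of points $(W-\omega,R+b)$, by Lemma~\ref{lem:plan}.

For maximum lateness we use the notation of Section~\ref{sec:L}. Let $\theta(\kappa,\rho)$ be the minimum of $f'_\kappa(X)$ over $X\subseteq H_\kappa$ with $p(X)=\rho$. Then $\theta(\alpha+1,0)=p(J[1,\alpha])-d_\alpha$, and $\theta(\alpha+1,\rho)=\infty$ for $\rho\ne0$. Much as in \citet{BDM}, distinguishing whether $\kappa\in X$ gives
\[
\theta(\kappa+1,\rho)=\max\bigl\{p(J[1,\kappa])-d_\kappa,\ \min\{\theta(\kappa,\rho),\ \theta(\kappa,\rho-p_\kappa)+p_\kappa\}\bigr\},
\]
where the last term applies only if $\kappa\in J^o$ and $\rho\ge p_\kappa$. By Lemma~\ref{lem:L}, the $\OO(nP)$ finite points
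\[
\bigl(\max\{L_0,\theta(\kappa,\rho),g'(\kappa)\},\ R+p(H_\kappa)-\rho\bigr)
\]
form a set of the required kind. We keep the best point for each second coordinate and remove dominated points in one scan. Each of the at most $P$ remaining points yields its sequence in $\OO(n)$ time.
\end{proof}

\section{Complexity results for $1||\gamma+er$}\label{sec:comb}

For weighted completion time, replacing the budget by a price makes the problem polynomial \citep{BDM}. For total tardiness, it does not even make the problem pseudo-polynomial, unless $\mathsf P=\mathsf{NP}$.

\begin{theorem}
$1||\sum T_j+er$, with $\lambda$ part of the input, is strongly NP-hard. Theorem~\ref{thm:lower} also holds for $1||\sum w_jU_j+er$, even with $\lambda=1$.
\end{theorem}
\begin{proof}
Apply Observation~\ref{obs}. The price $\lambda$ is a polynomially bounded integer in the proof of Theorem~\ref{thm:T} and equals $1$ in the proof of Theorem~\ref{thm:lower}.
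\end{proof}

\begin{theorem}
$1||\sum w_jU_j+er$ can be solved in $\OO(n^2P^2\min\{P,W\})$ time, and $1||\max L_j+er$ in $\OO(nP)$ time.
\end{theorem}
\begin{proof}
Some Pareto point is optimal, so it suffices to scan the front from Theorem~\ref{thm:pareto}.
\end{proof}

\section{Summary and conclusion}\label{sec:end}

One rented resource makes total tardiness strongly NP-hard in all four variants. Unless $\mathsf P=\mathsf{NP}$, this answers the question of \citet{BDM} in the negative. For the weighted number of tardy jobs, the exponent of $P$ drops from four or five to three, at the cost of one more factor $n$. Lowering it further would lower the exponent of the target for \textsc{Subset Sum}. For maximum lateness, the dependence on $P$ is now near-linear in every variant.

Our gain for completion times is limited to the budgeted variants with short jobs, and we do not know whether $1|er|\sum w_jC_j$ can be solved in $n^{\OO(1)}P^{2-\varepsilon}$ time. Also, the proof of Theorem~\ref{thm:T} uses polynomially many r-jobs. Whether total tardiness admits a pseudo-polynomial algorithm for every fixed number of r-jobs is a natural next question.

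\begin{thebibliography}{99}
\bibitem[Abboud et~al.(2022)]{ABHS} A.~Abboud, K.~Bringmann, D.~Hermelin, and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. \emph{ACM Transactions on Algorithms}, 18(1), 2022.

\bibitem[Bringmann et~al.(2026a)]{BDW} K.~Bringmann, A.~D\"urr, and K.~W\k{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

\bibitem[Bringmann et~al.(2026b)]{BHKS} K.~Bringmann, D.~Hermelin, T.~Koana, and D.~Shabtay. Lawler--Moore speedups via additive combinatorics. arXiv:2604.13642, 2026.

\bibitem[Briskorn et~al.(2020)]{BDM} D.~Briskorn, M.~Davari, and J.~Matuschke. Single-machine scheduling with an external resource. arXiv:2006.03399, 2020.

\bibitem[Chen and Yuan(2019)]{CY} R.~Chen and J.~Yuan. Unary NP-hardness of single-machine scheduling to minimize the total tardiness with deadlines. \emph{Journal of Scheduling}, 22(5), 2019.

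\bibitem[Du and Leung(1990)]{DL} J.~Du and J.~Y.-T. Leung. Minimizing total tardiness on one machine is NP-hard. \emph{Mathematics of Operations Research}, 15(3):483--495, 1990.

\bibitem[Fischer and Wennmann(2024)]{FW} N.~Fischer and L.~Wennmann. Minimizing tardy processing time on a single machine in near-linear time. In \emph{Proceedings of ICALP}, 2024. arXiv:2402.13357.

\bibitem[Garey and Johnson(1979)]{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Heeger et~al.(2023)]{HHS} K.~Heeger, D.~Hermelin, and D.~Shabtay. Single machine scheduling with few deadlines. In \emph{Proceedings of IPEC}, LIPIcs 285, article 24, 2023.

\bibitem[Lawler(1977)]{Lawler} E.~L. Lawler. A ``pseudopolynomial'' algorithm for sequencing jobs to minimize total tardiness. \emph{Annals of Discrete Mathematics}, 1:331--342, 1977.

\bibitem[Lawler and Moore(1969)]{LM} E.~L. Lawler and J.~M. Moore. A functional equation and its application to resource allocation and sequencing problems. \emph{Management Science}, 16(1):77--84, 1969.

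\bibitem[Lenstra et~al.(1977)]{LRB} J.~K. Lenstra, A.~H.~G. Rinnooy~Kan, and P.~Brucker. Complexity of machine scheduling problems. \emph{Annals of Discrete Mathematics}, 1:343--362, 1977.

\bibitem[OpenAI(2026)]{ETH} OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, October 2026.
\end{thebibliography}
\end{document}
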